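# Density Evaluation for Smooth Kernels from Adjacent Buckets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Backurs, Charikar, Indyk and Siminelakis showed that the density of a smooth kernel over $n$ points in $\mathbb{R}^d$ can be estimated within a factor $1\pm\epsilon$ in time logarithmic in $n$ and in the aspect ratio $\Phi$. Their proof analyzes quad-trees built on random projections of the data. We give a shorter proof with a simpler data structure. At each distance scale we hash the data to a random grid and sample one point from a bucket *adjacent* to that of the query. The probability of landing in this bucket has a closed form, and it cancels the ratio of kernel values that smoothness permits. The analysis consists of one integral and one second moment computation. It also removes $n$ from the query time and from the failure probability.**

***Keywords*—Kernel density, Smooth kernels, Distance-sensitive hashing, Importance sampling.**

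## I. Introduction

Let $P\subset\mathbb{R}^d$ be a set of $n$ points and let $k:\mathbb{R}^d\times\mathbb{R}^d\to[0,\infty)$ be a kernel. The density evaluation problem asks for a data structure that, given a query $q$, approximates

$$\mathrm{KDF}_P(q):=\frac1n\sum_{p\in P}k(q,p)$$

within a factor $1\pm\epsilon$. Uniform sampling is slow when the density is small, and classical space partitions take time exponential in $d$.

Backurs, Charikar, Indyk and Siminelakis [1] avoided both costs for kernels that vary polynomially with distance. Their algorithm projects the data to a few dimensions and explores a quad-tree around the projected query. Most of their proof is spent controlling the random partition that this exploration produces. This raises a question: *is the partition needed at all?*

### A. Our results

We show that it is not: one table lookup per distance scale gives an unbiased estimator of bounded relative variance. Throughout, write

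$$\lambda(r):=\max\{r,1/r\}\qquad(r>0).$$

**Definition 1** (Smooth kernel [1]). *Let $L\ge1$ and $t\ge0$. A kernel $k$ is $(L,t)$-smooth if, for every $q$ and all $p,p'\ne q$,*

$$k(q,p)\le L\cdot\lambda\!\left(\frac{\|p-q\|}{\|p'-q\|}\right)^{t}\cdot k(q,p').$$

The norm is Euclidean, and we always write the query as the first argument. The kernel need not be monotone, positive definite, or a function of the distance. For all smooth kernels we obtain failure probability $\delta$ with query time

$$O\!\left(dL2^{O(t)}\epsilon^{-2}\log(2\Phi)\log(2/\delta)\right),$$

where $\Phi$ is the aspect ratio. Space and preprocessing time are $n$ times larger (Theorem 2). This is the main result of [1], with $\log(\Phi n)$ improved to $\log(2\Phi)$ and without the extra failure probability $1/\mathrm{poly}(n)$.

*The dependence on $\delta$:* Theorem 11 of [1] prints its logarithmic factor as $\log(\Phi n/\delta)$. Section I-A of that paper states the same result with the product $\log(\Phi n)\log(1/\delta)$. The product is also what the proof in its Section III-D yields: the number of trees is proportional to $\log(1/\delta)$, and each tree is charged for about $\log(\Phi n)$ levels. We therefore read the single logarithm as a misprint and prove the product form. The two forms agree for constant $\delta$. As $\delta\to0$, neither that proof nor ours gives a sum of the two logarithms.

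We do not revisit the second result of [1], a reduction to near neighbor search, or the extensions deferred to its full version.

### B. Previous Work

*Spatial partitions:* The proof in [1] uses a packing argument to count the cells that a query visits. It applies tail bounds for random projections, summed over the levels of the tree, to bound the probability that two points fall in the same part. A general lemma on "averaged condition numbers" turns this into a variance bound, and a union bound controls the aspect ratio after projection. We know of no simpler proof in the same generality. Charikar, Kapralov and Waingarten [2] combine partitions with discrepancy theory to improve $\epsilon^{-2}$ to $\epsilon^{-1}$. Their result is for positive definite radial kernels and costs a factor $d^{O(t)}$.

*Sampling from annuli:* Splitting the data into annuli around the query is the basis of Spherical Integration [1, Section IV] and of the algorithm of Charikar, Kapralov, Nouri and Siminelakis [3]. Both run near neighbor searches on subsamples of many sizes, and both are designed for kernels that decrease with distance. The first makes a number of searches proportional to $\epsilon^{-5}$. The second loses a factor $\tau^{-o(1)}$ at density $\tau$. Its authors note that this can be reduced to $\mathrm{polylog}(1/\tau)$, and refer to [4, Chapter 10] for details.

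*Hashing-based estimators:* Sampling from a hash bucket and dividing by the collision probability is the method of Charikar and Siminelakis [5]. Our estimator is an instance of their multi-resolution version [6], which is the work closest to ours in technique. They combined it with distance-sensitive hashing on the sphere to sum log-convex functions of the inner product.

Our hash function is a variant of the one of Datar, Immorlica, Indyk and Mirrokni [7]. Shifting the query's bucket to make the collision probability unimodal is an idea of Aumüller, Christiani, Pagh and Silvestri [8]. Our contribution is to choose a scheme of this kind that matches Definition 1, and to observe that the theorem of [1] then follows directly.

### C. Our Techniques

*Adjacent buckets:* Suppose we want the contribution of the points at distance about $1$ from $q$. Points at distance $r$ may have kernel values smaller by a factor of about $L\lambda(r)^t$, so we need a bucket that seldom contains very far points or very near ones. The query's own bucket fails the second requirement. The next bucket along a random line meets both, because near points rarely reach it and far points usually miss it. A point at distance $r$ lands there with probability $\Theta(1/\lambda(r))$. Using $t$ independent lines raises this probability to the power $t$.

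*Exact annuli:* After sampling a point we compute its true distance to $q$, and discard it if it belongs to another scale. Each point thus contributes at one fixed scale, and the scales are estimated independently. The only random quantity left to bound is the size of one bucket. Its expectation suffices, so we never consider the joint behavior of two data points.

### D. Outline of the paper

Section II fixes the model and notation. Section III states the theorem, gives the data structure and analyzes it.

## II. Preliminaries

*Model:* Evaluating $k$ takes time $O(d)$. Real arithmetic, including floor, square root and exponential, takes constant time, as does drawing a uniform, Gaussian or exponential variable. As usual, a dictionary operation takes time linear in the length of its key. Remark 5 shows how to do without dictionaries.

*Aspect ratio and annuli:* As in [1], bounds on the distances are known in advance. Given $r_0>0$ and $\Phi\ge1$, call $q$ *admissible* if $r_0\le\|p-q\|\le\Phi r_0$ for all $p\in P\setminus\{q\}$. We rescale so that $r_0=1$ and put $\phi:=\lfloor\log_2\Phi\rfloor+1$. For admissible $q$, the annuli

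$$A_\ell:=\{p\in P:\ 2^\ell\le\|p-q\|<2^{\ell+1}\},\qquad 0\le\ell<\phi,$$

partition $P\setminus\{q\}$.

*Kernels:* Increasing $t$ preserves smoothness, so we round $t$ up to a positive integer. For a fixed query we write

$$w_p:=k(q,p),\qquad \mu_\ell:=\sum_{p\in A_\ell}w_p,\qquad \mu:=\sum_{\ell}\mu_\ell .$$

*The basic hash function:* Draw independently $g\sim N(0,I_d)$, an exponential variable $W$ of mean $1$, and $u$ uniform in $[0,1)$. Define

$$h(x):=\lfloor\langle a,x\rangle+u\rfloor,\qquad a:=\sqrt{2W}\,g .$$

The factor $\sqrt{2W}$ is the classical way to turn a Gaussian into a Laplace variable [9]. We use it so that the collision probability is the elementary function

$$\rho(r):=\frac r2\left(1-e^{-1/r}\right)^2 .$$

## III. Scale-sensitive Hashing using Adjacent Buckets

We estimate each $\mu_\ell$ from a single bucket and add the estimates. Independent repetition then gives the following theorem.

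**Theorem 2.** *Let $P\subset\mathbb{R}^d$ have $n$ points, and let $L,\Phi\ge1$, $t\ge0$ and $\epsilon,\delta\in(0,1)$. Put*

$$T:=dL2^{O(t)}\epsilon^{-2}\log(2\Phi)\log(2/\delta).$$

*There is a randomized data structure, built in time and space $O(nT)$ without access to the kernel, with the following guarantee. For each $(L,t)$-smooth kernel and each admissible query $q$, it returns in time $O(T)$ a number that lies within a factor $1\pm\epsilon$ of $\mathrm{KDF}_P(q)$ with probability at least $1-\delta$.*

### A. Hash tables

For each scale $0\le\ell<\phi$, draw fresh independent copies $h_1,\dots,h_t$ of $h$ and set

$$H_\ell(x):=\big(h_1(x/2^\ell),\dots,h_t(x/2^\ell)\big)\in\mathbb{Z}^t .$$

Group the points of $P$ into buckets by the value of $H_\ell$. Store each nonempty bucket as an array, in a dictionary keyed by that value.

### B. Querying Algorithm

Given $q$, do the following at each scale $\ell$.

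1) Look up the bucket $B_\ell:=\{p\in P: H_\ell(p)=H_\ell(q)+(1,\dots,1)\}$.
2) If $B_\ell$ is nonempty, draw a point $X$ from it uniformly.
3) If $B_\ell$ is empty or $X\notin A_\ell$, set $Z_\ell:=0$. Otherwise set

$$Z_\ell:=\frac{|B_\ell|\cdot k(q,X)}{\rho\big(\|X-q\|/2^\ell\big)^t}.$$

Output $Z:=\sum_\ell Z_\ell$.

### C. Analysis

*1) Running time:* Evaluating $H_\ell$ costs $O(td)$, so the $\phi$ tables take time and space $O(ntd\phi)$. At each scale, a query computes one hash value, one distance and one kernel value. It therefore obtains $Z$ in time $O(td\phi)$.

*2) Collision probability:* The next lemma is the only geometric fact we use.

**Lemma 3.** *If $\|x-y\|=r>0$, then $\mathbb{P}[h(x)=h(y)+1]=\rho(r)$. Moreover,*

$$\frac1{8\lambda(r)}\le\rho(r)\le\frac1{2\lambda(r)}. \tag{1}$$

*Proof:* Let $D:=\langle a,x-y\rangle$. Given $W$, this is a centered Gaussian of variance $2Wr^2$, so

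$$\mathbb{E}\,e^{i\theta D}=\mathbb{E}\,e^{-Wr^2\theta^2}=\frac1{1+r^2\theta^2}.$$

This is the characteristic function of the Laplace law of scale $r$. Hence $\mathbb{P}[D\ge z]=\frac12e^{-z/r}$ for $z\ge0$.

Let $V:=h(y)+1-(\langle a,y\rangle+u)$ be the distance from $\langle a,y\rangle+u$ up to the next integer. For every fixed $a$ it is uniform in $(0,1]$, so it is independent of $D$. We have $h(x)=h(y)+1$ exactly when $V\le D<V+1$, and this has probability

$$\int_0^1\tfrac12\left(e^{-v/r}-e^{-(v+1)/r}\right)dv=\frac r2\left(1-e^{-1/r}\right)^2 .$$

For (1), apply $\frac12\min\{1,z\}\le1-e^{-z}\le\min\{1,z\}$ with $z=1/r$, and note that $r\min\{1,1/r\}^2=1/\lambda(r)$. ■

*3) Variance:* We now multiply the upper bound in (1) against Definition 1.

**Lemma 4.** *For an $(L,t)$-smooth kernel and an admissible query, $\mathbb{E}Z=\mu$ and $\mathrm{Var}\,Z\le2^{8t}L\mu^2$.*

*Proof:* Fix a scale $\ell$. The point $q$ itself never lies in $B_\ell$. For $p\in P\setminus\{q\}$, let $r_p:=\|p-q\|/2^\ell$. By Lemma 3 and the independence of $h_1,\dots,h_t$,

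$$\pi_p:=\mathbb{P}[p\in B_\ell]=\rho(r_p)^t .$$

Averaging first over $X$ and then over $H_\ell$ gives

$$\mathbb{E}Z_\ell=\mathbb{E}\sum_{p\in A_\ell\cap B_\ell}\frac{w_p}{\pi_p}=\mu_\ell .$$

Now let $p\in A_\ell$. Then $\lambda(r_p)\le2$, so $\pi_p\ge2^{-4t}$ by (1). For every $p'\in P\setminus\{q\}$ we have $\lambda(r_p/r_{p'})\le2\lambda(r_{p'})$, so smoothness and (1) give

$$w_p\,\pi_{p'}\le L\big(2\lambda(r_{p'})\big)^t\,w_{p'}\cdot\big(2\lambda(r_{p'})\big)^{-t}=Lw_{p'} .$$

Summing over $p'$ yields

$$w_p\cdot\mathbb{E}|B_\ell|\le L\mu\qquad\text{for all }p\in A_\ell. \tag{2}$$

Consequently,

$$\mathbb{E}Z_\ell^2=\mathbb{E}\Bigg[|B_\ell|\sum_{p\in A_\ell\cap B_\ell}\frac{w_p^2}{\pi_p^2}\Bigg]\le2^{8t}\sum_{p\in A_\ell}w_p^2\,\mathbb{E}|B_\ell|\le2^{8t}L\mu\,\mu_\ell .$$

The $Z_\ell$ are independent, so their variances add. Since $\sum_\ell\mu_\ell=\mu$, both claims follow. ■

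### D. Proof of Theorem 2

We use the standard median of means. Let $N:=\lceil4\cdot2^{8t}L/\epsilon^2\rceil$ and $M:=\lceil8\ln(1/\delta)\rceil$, and build $MN$ independent copies of the tables. Given $q$, compute $Z$ from each copy, average the results in $M$ groups of $N$, and let $\hat\mu$ be a median of the averages.

By Lemma 4 and Chebyshev's inequality, each average differs from $\mu$ by more than $\epsilon\mu$ with probability at most $1/4$. The median can do so only if at least half of the averages do. By Hoeffding's inequality, this has probability at most $e^{-M/8}\le\delta$.

Return $\hat\mu/n$ if $q\notin P$, and $(\hat\mu+k(q,q))/n$ if $q\in P$. Adding an exact nonnegative term does not increase the relative error. To test whether $q\in P$, keep one more dictionary on $P$, keyed by the coordinatewise floor of $\sqrt d\,p$. Points with the same key are at distance less than $1$, so the key of an admissible $q$ is present exactly when $q\in P$.

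The query time is $O(MNtd\phi)=O(T)$, and the space and preprocessing time are $O(MNntd\phi)=O(nT)$. ■

**Remark 5** (Arrays in place of dictionaries). The bounds of [1] can also be met in the worst case, with no assumption on dictionaries. For each table, draw $(\xi,b)$ uniformly from $[0,1)^t\times[0,1)$ and send key $z\in\mathbb{Z}^t$ to slot $\lfloor n\cdot\mathrm{frac}(\langle\xi,z\rangle+b)\rfloor$ of an array. The fractional parts for two distinct keys are independent and uniform, so the keys share a slot with probability $1/n$.

Let $B_\ell$ consist of all points in the probed slot, and divide in step 3 by the new inclusion probability $\pi_X+(1-\pi_X)/n$. The estimator remains unbiased, the inclusion probabilities only grow, and $\mathbb{E}|B_\ell|$ grows by at most $1$. Since $w_p\le\mu$, inequality (2) and Lemma 4 hold with $L+1$ in place of $L$. Finally, test $q\in P$ by binary search in lexicographic order. This adds $O(d\log n)$ query time and $O(dn\log n)$ preprocessing time, both within the bounds of [1].

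## References

[1] A. Backurs, M. Charikar, P. Indyk, and P. Siminelakis, "Efficient density evaluation for smooth kernels," in *Proc. 59th IEEE Symposium on Foundations of Computer Science (FOCS)*, 2018.

[2] M. Charikar, M. Kapralov, and E. Waingarten, "A quasi-Monte Carlo data structure for smooth kernel evaluations," in *Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2024. arXiv:2401.02562.

[3] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," in *Proc. 61st FOCS*, 2020. arXiv:2011.06997.

[4] P. Siminelakis, "Fast kernel evaluation in high dimensions: importance sampling and near neighbor search," Ph.D. dissertation, Stanford University, 2019.

[5] M. Charikar and P. Siminelakis, "Hashing-based-estimators for kernel density in high dimensions," in *Proc. 58th FOCS*, 2017. arXiv:1808.10530.

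[6] M. Charikar and P. Siminelakis, "Multi-resolution hashing for fast pairwise summations," in *Proc. 60th FOCS*, 2019. arXiv:1807.07635.

[7] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, "Locality-sensitive hashing scheme based on $p$-stable distributions," in *Proc. 20th Symposium on Computational Geometry (SoCG)*, 2004.

[8] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri, "Distance-sensitive hashing," in *Proc. 37th ACM Symposium on Principles of Database Systems (PODS)*, 2018. arXiv:1703.07867.

[9] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *Journal of the Royal Statistical Society, Series B*, vol. 36, no. 1, pp. 99–102, 1974.
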